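\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Phibar}{\overline\Phi}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tp}{\mathsf T}
\newcommand{\eps}{\varepsilon}
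\title{Exact minimizers and a sharp threshold\\for Gaussian maxima with flat spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We minimize the expected maximum of a centered Gaussian vector in $\R^N$
whose covariance matrix has $k\ge2$ nonzero eigenvalues, all equal to $N/k$.
The variances are unrestricted. For every $k$ and all $N\ge N_0(k)$, the
minimizers are exactly the vectors made of $k$ independent groups of
identical coordinates, with group sizes differing by at most one. We prove
that the least such threshold is $N_0(k)=(\frac12+o(1))k\log^2k$ as
$k\to\infty$. For unit variances, fixed $k$, and $k\nmid N$, Paatur showed
that the minimum exceeds the expected maximum of $k$ independent standard
normals by an amount of order $N^{-1/2}$. We determine how far the
hypothesis of unit variances can be relaxed. Fix $k$ and a residue
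$1\le r<k$ of $N$ modulo $k$, and let the variances differ from $1$ by at
most $\theta/N$. The excess keeps the order $N^{-1/2}$ if
$\theta<\max\{r,k-r\}$. It drops to the order $N^{-2}$, with an explicit
constant, if $\theta>\max\{r,k-r\}$.
\end{abstract}

\section{Introduction and main results}

Let $N\ge k\ge2$ be integers, and write
\[
 N=mk+r,\qquad 0\le r<k,\qquad \lambda=N/k.
\]
Let $g=(g_1,\ldots,g_k)$ have independent standard normal coordinates. For a
positive semidefinite $N\times N$ matrix $R$ and $X\sim N(0,R)$, put
\[
 w(R)=\E\max_{1\le i\le N}X_i,\qquad a_k=\E\max_{1\le j\le k}g_j.
\]
We consider the covariance matrices with a flat spectrum of rank $k$:
\begin{equation}\label{eq:class}
 \cC_{N,k}=\bigl\{R=R^{\tp}:\spec(R)=(\lambda^{[k]},0^{[N-k]})\bigr\},
 \qquad M_{N,k}=\min_{R\in\cC_{N,k}}w(R).
\end{equation}
The exponents in brackets are multiplicities. The class is compact and $w$ is
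continuous, so the minimum is attained.

Paatur \cite{Paatur} studied the minimum $L_{N,k}$ of $w$ over the matrices
in $\cC_{N,k}$ with unit diagonal. It equals $a_k$ if $k\mid N$. Otherwise
there is a \emph{divisibility gap}, $L_{N,k}-a_k\asymp_kN^{-1/2}$, and the
exact minimizers are left open there even for $k=2$. We ask what remains of
this picture when the condition on the diagonal is weakened or removed.

Let $n_1,\ldots,n_k\in\{m,m+1\}$ have sum $N$, and let $J_n$ be the
$n\times n$ all-ones matrix. We call $R$ \emph{balanced} if a relabeling of
the coordinates turns it into $\bigoplus_j(\lambda/n_j)J_{n_j}$. Balanced
matrices belong to $\cC_{N,k}$, and on them $w$ takes the value
\begin{equation}\label{eq:balanced}
 B_{N,k}=\E\max_{1\le j\le k}\sqrt{\lambda/n_j}\;g_j.
\end{equation}
Our main result identifies the minimizers in every rank for large $N$, and
finds the size at which this description begins to hold. Logarithms are
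natural.

\begin{theorem}[Exact minimizers]\label{thm:main}
For every $k\ge2$ there is a least integer $N_0(k)\ge k$ such that, for all
$N\ge N_0(k)$ and all $R\in\cC_{N,k}$,
\[
 w(R)\ge B_{N,k},
\]
with equality if and only if $R$ is balanced. As $k\to\infty$,
\begin{equation}\label{eq:threshold}
 N_0(k)=\Bigl(\frac12+o(1)\Bigr)k\log^2k.
\end{equation}
\end{theorem}

In particular $N_0(k)\le Ck\log^2k$ for all $k\ge2$, with an absolute
constant $C$. We do not compute $C$ or a rate in \eqref{eq:threshold}. The
lower half of \eqref{eq:threshold} comes from a construction that applies to
almost every residue.

\begin{theorem}[Failure below the threshold]\label{thm:failure}
Fix $0<\eps<1/2$. If $k$ is sufficiently large in terms of $\eps$, and
\[
 1\le m\le\Bigl(\frac12-\eps\Bigr)\log^2k,\qquad
 \log^3k\le r\le k-\log^3k,
\]
then $M_{N,k}<B_{N,k}$.
\end{theorem}

We next interpolate between the two minimization problems. For $\theta\ge0$,
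set
\[
 L_{N,k}(\theta)=\min\bigl\{w(R):R\in\cC_{N,k},\ 
                  |R_{ii}-1|\le\theta/N\text{ for all }i\bigr\}.
\]
Thus $L_{N,k}(0)=L_{N,k}$. The lower bound $a_k$ needs no condition on the
diagonal, but the gap of order $N^{-1/2}$ does.

\begin{theorem}[Collapse of the divisibility gap]\label{thm:gap}
For all $N\ge k\ge2$ we have $M_{N,k}\ge a_k$, with equality exactly when
$k\mid N$. Now fix $k$, a residue $1\le r<k$, and $\theta\ge0$, and let
$m\to\infty$.
\begin{enumerate}
 \item If $\theta<\max\{r,k-r\}$, then
 $L_{N,k}(\theta)-a_k\asymp_{k,\theta}N^{-1/2}$.
 \item If $\theta>\max\{r,k-r\}$, then $L_{N,k}(\theta)=M_{N,k}=B_{N,k}$ for
 large $m$, and
 \begin{equation}\label{eq:expansion}
  B_{N,k}=a_k+\kappa_k\frac{r(k-r)}{N^2}+O_k(N^{-3}),\qquad
  \kappa_k=\frac{k\,\E(\max_jg_j)^3+(k-3)a_k}{8(k-1)}>0.
 \end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} also gives the best lower bound for an expected
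Gaussian maximum in terms of the $k$th eigenvalue, and the
$(k-1)$-dimensional projections of least mean width of the regular simplex
with $N$ vertices, in both cases for $N\ge N_0(k)$. See
Corollary~\ref{cor:applications}.

The threshold results from a competition between two effects. We measure by a
number $Q$ the failure of the effective block sizes of $R$ to be integers.
Consider the logarithm of $\Prob(\max_iX_i\le t)$ at a high level $t$, in
units of the normal tail probability at $t$. Nonintegral sizes allow more
nearly equal variances, which can raise this logarithm by about
$t^4Q/(8\lambda^2)$. They also force a deficit in the Brascamp--Lieb
inequality, which lowers it by about $Q/\lambda$. At the relevant level
$t\approx\sqrt{2\log k}$, the two effects cancel when
$\lambda\approx\frac12\log^2k$. Most of the work goes into proving the second
estimate with its sharp constant, uniformly in $k$ and $N$.

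\subsection{Relation to earlier work}

The extremal problem with unit diagonal and the divisibility gap are due to
Paatur \cite{Paatur}. The stability theorem of that paper enters our proof of
Theorem~\ref{thm:gap}. Its constant comes from compactness in a fixed
dimension, and Theorems~\ref{thm:main} and~\ref{thm:failure} do not use it.

Bounds that are sharp when $k\mid N$ are a classical use of the geometric
Brascamp--Lieb inequality. Ball \cite{Ball} proved one for volumes of sections
of the cube. Barthe, Gu\'edon, Mendelson, and Naor \cite{BGMN} proved one for
the Gaussian measure of these sections, and Alonso-Guti\'errez and Brazitikos
\cite{AB} obtained related estimates for mean width. The inequality
$M_{N,k}\ge a_k$ is a routine variant of these arguments. Our contribution is
the exact minimum when $k\nmid N$, with its threshold.

Balanced partitions appear in other extremal problems. They give the width of
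the regular simplex \cite{Alexander}, which is the case $k=2$ of the
projection problem above. They were conjectured to give the largest sections
of the cube for all $N$ and $k$ \cite[Conjecture~1]{NT}. Ivanov and
Tsiutsiurupa \cite{IT} proved this for $k=2$, and the general case is the
subject of a recent preprint of Vu Khac Ky \cite{Ky}.
Theorem~\ref{thm:failure} shows that the corresponding statement for all $N$
and $k$ is false for expected maxima.

We use Barthe's transport proof of the Brascamp--Lieb inequality
\cite{Barthe} and its entropy form, due to Carlen and Cordero-Erausquin
\cite{CC}. Obtaining stability from a remainder in the Ball--Barthe
determinant inequality is the method of B\"or\"oczky and Hug \cite{BH} and of
B\"or\"oczky, Fodor, and Hug \cite{BFH}, whose constants depend on the
dimension. The remainder used here is a sum over pairs with no dimensional
factor. It is related to the trace estimates of Laptev and Safarov \cite{LS},
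which control the effect of compressing an operator by its off-diagonal block.

\section{Frames, rounding, and a first comparison}\label{sec:frames}

Write $\phi$ and $\Phi$ for the standard normal density and distribution
function, and put
\[
 \Phibar=1-\Phi,\qquad \omega=-\log\Phi,\qquad p=\phi/\Phi=-\omega'.
\]
We use the standard facts that $\omega''(t)=p(t)(p(t)+t)\in(0,1)$ and that,
as $t\to\infty$,
\begin{equation}\label{eq:mills}
 \omega(t)\sim\Phibar(t),\quad p(t)\sim t\Phibar(t),\quad
 \omega''(t)\sim t^2\Phibar(t),\quad
 \frac{\Phibar(t+z/t)}{\Phibar(t)}\to e^{-z}.
\end{equation}
The last limit is locally uniform in $z\in\R$.

\subsection{The frame of a covariance matrix}

Let $R\in\cC_{N,k}$ have positive diagonal. Then $R=\lambda P$, where
$P=UU^{\tp}$ and $U^{\tp}U=I_k$. Write the rows of $U$ as
$\sqrt{d_i}\,u_i^{\tp}$ with $d_i>0$ and $\norm{u_i}=1$, and set
\[
 \rho_{ij}=\ip{u_i}{u_j},\qquad s_i=R_{ii}^{-1/2},\qquad Y_i=\ip g{u_i}.
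\]
We may take $X_i=Y_i/s_i$, and we have
\begin{equation}\label{eq:frame}
 \sum_id_iu_iu_i^{\tp}=I_k,\qquad \sum_id_i=k,\qquad
 \sum_id_i\rho_{ij}^2=1,\qquad d_js_j^2=\frac1\lambda.
\end{equation}
Under the first of these conditions, the geometric Brascamp--Lieb inequality
\cite{Ball,Barthe} says that all measurable $f_i:\R\to[0,\infty)$ satisfy
\begin{equation}\label{eq:BL}
 \E\prod_if_i(Y_i)^{d_i}\le\prod_i\bigl(\E f_i(g_1)\bigr)^{d_i}.
\end{equation}
Let $F(t)=\Prob(\max_iX_i\le t)$. For indicators of half-lines,
\eqref{eq:BL} gives $F(t)\le\prod_i\Phi(ts_i)^{d_i}$. When $F(t)>0$, we define
the \emph{deficit}
\begin{equation}\label{eq:deficit}
 \cD(t)=-\log F(t)-\sum_id_i\,\omega(ts_i)\ge0.
\end{equation}

\begin{proposition}\label{prop:basic}
Every $R\in\cC_{N,k}$ satisfies
\begin{equation}\label{eq:basic}
 w(R)\ge\frac{k\,a_k}{\sum_id_is_i}\ge a_k,
\end{equation}
where the sum runs over the indices with $R_{ii}>0$. If $w(R)=a_k$, then $R$
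has unit diagonal.
\end{proposition}

\begin{proof}
Discarding the zero coordinates does not increase the maximum and preserves
\eqref{eq:frame}. Put $s=k^{-1}\sum_id_is_i$. Convexity of $\omega$ gives
$F(t)\le\Phi(ts)^k$ for every real $t$, so $w(R)\ge a_k/s$. If $N'$
coordinates remain, then $s^2\le k^{-1}\sum_id_is_i^2=N'/N\le1$. Equality
throughout requires $N'=N$ and $s_i=1$ for all $i$.
\end{proof}

\subsection{Effective block sizes}

Until the end of Section~\ref{sec:high}, $R\in\cC_{N,k}$ has positive
diagonal. Define
\begin{equation}\label{eq:Q}
 y_i=\sum_j\rho_{ij}^2,\qquad \Pi(y)=\bigl((y-m)(m+1-y)\bigr)_+,\qquad
 Q=\sum_id_i\Pi(y_i).
\end{equation}
For a balanced matrix, $y_i$ is the size of the block containing $i$, and
$Q=0$.

\begin{lemma}[Rounding]\label{lem:rounding}
For every $i$,
\begin{equation}\label{eq:integer}
 \Pi(y_i)\le\min\Bigl\{\frac14,\ \sum_j\rho_{ij}^2(1-\rho_{ij}^2)\Bigr\}.
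\end{equation}
Suppose that $f\in C^2[m,m+1]$ satisfies $0\le f''\le\Lambda$, and let
$\hat f$ be its extension to $\R$ by the tangent lines at the endpoints. Then
\begin{equation}\label{eq:rounding}
 \sum_{i=1}^Nd_i\hat f(1/d_i)\ge\sum_{j=1}^kf(n_j)-\frac{\Lambda Q}2.
\end{equation}
\end{lemma}

\begin{proof}
Clearly $\Pi\le1/4$. The other bound is the usual variance bound for an
integer-valued variable. Let $Z$ be a sum of independent Bernoulli variables
with means $\rho_{ij}^2$, $1\le j\le N$. Then
\[
 0\le\E(Z-m)(Z-m-1)=(y_i-m)(y_i-m-1)+\sum_j\rho_{ij}^2(1-\rho_{ij}^2).
\]

By \eqref{eq:frame}, $y_i$ is the average of the numbers $1/d_j$ with the
probability weights $d_j\rho_{ij}^2$. Since $\hat f$ is convex,
\[
 \sum_id_i\hat f(y_i)\le\sum_{i,j}d_id_j\rho_{ij}^2\hat f(1/d_j)
 =\sum_jd_j\hat f(1/d_j).
\]
Let $\ell$ be the affine function agreeing with $f$ at $m$ and $m+1$. Then
$\hat f\ge\ell-\Lambda\Pi/2$ on $\R$. This is the interpolation error bound
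on $[m,m+1]$, and it follows from convexity elsewhere. Finally
$\sum_id_iy_i=N$, so $\sum_id_i\ell(y_i)=k\ell(\lambda)=\sum_jf(n_j)$.
\end{proof}

\subsection{Comparison with a balanced matrix}

Put
\[
 \sigma_j=\sqrt{n_j/\lambda},\qquad \sigma_-=\sqrt{m/\lambda},\qquad
 \sigma_+=\sqrt{(m+1)/\lambda},\qquad F_*(t)=\prod_{j=1}^k\Phi(t\sigma_j).
\]
Then $F_*$ is the distribution function of the balanced maximum. Also
$1/2\le\sigma_\pm^2\le2$ and $|\sigma_\pm-1|\le1/\lambda$. Let $\bar s_i$ be
the point of $[\sigma_-,\sigma_+]$ nearest to $s_i$. We measure the spread of
the variances by
\begin{align*}
 A&=\sum_j\sigma_j-\sum_id_is_i+\frac Q{\lambda^2},\\
 \beta_i(t)&=\omega(ts_i)-\omega(t\bar s_i)-\omega'(t\bar s_i)\,t(s_i-\bar s_i)\ge0,
 \qquad \cV(t)=\sum_id_i\beta_i(t).
\end{align*}
We also need the coefficients
\begin{equation}\label{eq:coefficients}
 c(t)=t\,p(t\sigma_+),\qquad
 h(t)=\frac{\sigma_+t^2}{8\sigma_-^3}\max_{\sigma_-\le s\le\sigma_+}\omega''(ts).
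\end{equation}

\begin{proposition}\label{prop:comparison}
We have
\begin{equation}\label{eq:A}
 A\ge\frac13\sum_id_i(s_i-\bar s_i)^2\ge0.
\end{equation}
For every real $t$ with $F(t)>0$,
\begin{equation}\label{eq:comparison}
 \log\frac{F_*(t)}{F(t)}\ge
 \cD(t)+\cV(t)+c(t)A-\bigl(h(t)+c(t)\bigr)\frac Q{\lambda^2}.
\end{equation}
\end{proposition}

\begin{proof}
We apply \eqref{eq:rounding} to functions $f(x)=\chi(s)$, where
$s=\sqrt{x/\lambda}$ and $\chi$ is smooth on $(0,\infty)$. For such functions,
\begin{equation}\label{eq:chain}
 f''(x)=\frac{s\chi''(s)-\chi'(s)}{4\lambda^2s^3},\qquad
 \hat f(1/d_i)=\chi(\bar s_i)+\chi'(\bar s_i)
   \Bigl(s_i-\bar s_i+\frac{(s_i-\bar s_i)^2}{2\bar s_i}\Bigr).
\end{equation}
First take $\chi(s)=-s$. Then $0\le f''\le\lambda^{-2}$ on $[m,m+1]$, and
\eqref{eq:rounding} gives \eqref{eq:A} because $2\bar s_i\le3$.

Next take $\chi(s)=\omega(ts)+c(t)s$. For either sign of $t$, this function is
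convex and $\chi'(\sigma_+)=0$. On $[\sigma_-,\sigma_+]$ we therefore have
$0\le-\chi'(s)\le(\sigma_+-s)\max\chi''$, the maximum being over that
interval. By \eqref{eq:chain}, $0\le f''\le2h(t)/\lambda^2$ on $[m,m+1]$.
Since $\chi'(\bar s_i)\le0$, we also have
$\hat f(1/d_i)\le\chi(s_i)-\beta_i(t)$. Hence
\[
 \sum_id_i\,\omega(ts_i)-\sum_j\omega(t\sigma_j)
 \ge\cV(t)+c(t)\Bigl(\sum_j\sigma_j-\sum_id_is_i\Bigr)-h(t)\frac Q{\lambda^2}.
\]
Adding $\cD(t)$ to both sides proves \eqref{eq:comparison}.
\end{proof}

\section{Two remainders in the Brascamp--Lieb inequality}\label{sec:remainders}

To use \eqref{eq:comparison} we must bound the deficit from below. For
$\tau,\tau'\ge1$, define
\begin{equation}\label{eq:psi}
 \psi(\tau,\tau')=\int_0^\infty(1+z)
      \Bigl(\frac1{\tau+z}-\frac1{\tau'+z}\Bigr)^2dz.
\end{equation}
This function is continuous and symmetric. It vanishes only on the diagonal,
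and it increases as $\tau'$ moves away from $\tau$ on either side. Directly
from the definition,
\begin{equation}\label{eq:psi-facts}
 \psi(\tau,1)=\log\tau-1+\frac1\tau,\qquad
 \psi(\tau,\tau')\ge c_0\min\{1,(\tau-\tau')^2\}\quad\text{if }\tau\le2,
\end{equation}
with an absolute constant $c_0>0$.

\begin{lemma}[Determinant remainder]\label{lem:det}
For all $\tau_1,\ldots,\tau_N\ge1$,
\[
 \log\det\Bigl(\sum_id_i\tau_iu_iu_i^{\tp}\Bigr)
 \ge\sum_id_i\log\tau_i+\frac12\sum_{i,j}d_id_j\rho_{ij}^2\,\psi(\tau_i,\tau_j).
\]
\end{lemma}

\begin{proof}
If $N=k$, the $u_i$ are orthonormal and equality holds. Otherwise complete $U$
to an orthogonal matrix $(U\ V)$. For $z\ge0$ put $S=\diag(\tau_i+z)$ and
\[
 e(z)=\log\det(U^{\tp}SU)-\sum_id_i\log(\tau_i+z).
\]
The Schur complement formula gives
\[
 U^{\tp}S^{-1}U-(U^{\tp}SU)^{-1}
 =U^{\tp}S^{-1}V\,(V^{\tp}S^{-1}V)^{-1}\,V^{\tp}S^{-1}U.
\]
The trace of the left side is $-e'(z)$, and
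$(V^{\tp}S^{-1}V)^{-1}\succeq(1+z)I$. Using $P_{ii}=\sum_jP_{ij}^2$, we get
\[
 -e'(z)\ge(1+z)\tr\bigl(PS^{-1}(I-P)S^{-1}\bigr)
 =\frac{1+z}2\sum_{i,j}P_{ij}^2\Bigl(\frac1{\tau_i+z}-\frac1{\tau_j+z}\Bigr)^2.
\]
Now $P_{ij}^2=d_id_j\rho_{ij}^2$, and $e(z)\to0$ as $z\to\infty$. Integration
over $z\ge0$ finishes the proof.
\end{proof}

For $b>0$, let $\nu_b$ be the standard normal law conditioned on
$(-\infty,b)$. The increasing map taking $\nu_b$ to the standard normal law,
and its derivative, are
\begin{equation}\label{eq:transport}
 T_b(y)=\Phi^{-1}\Bigl(\frac{\Phi(y)}{\Phi(b)}\Bigr),\qquad
 T_b'(y)=\frac{\phi(y)}{\Phi(b)\,\phi(T_b(y))}=\frac{p(y)}{p(T_b(y))}
 \qquad(y<b).
\end{equation}

\begin{lemma}\label{lem:maps}
We have $T_b'>1$ and $T_b''>0$. As $b\to\infty$, the functions
$\Gamma_b(\xi)=T_b'(b-\xi/b)$ converge to
$\Gamma(\xi)=(1-e^{-\xi})^{-1}$ in $C^1$ on compact subsets of $(0,\infty)$.
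\end{lemma}

\begin{proof}
Since $T_b(y)>y$ and $p$ is strictly decreasing, $T_b'>1$. Logarithmic
differentiation of \eqref{eq:transport} gives
\begin{equation}\label{eq:second}
 \frac{T_b''}{T_b'}=T_bT_b'-y=p(y)\Bigl(\frac{T_b}{p(T_b)}-\frac y{p(y)}\Bigr).
\end{equation}
The derivative of $y/p(y)$ is
$((1+y^2)\Phi(y)+y\phi(y))/\phi(y)=\E(y-g_1)_+^2/\phi(y)>0$. Thus $T_b''>0$.

Let $y=b-\xi/b$. From $\Phibar(T_b(y))=(\Phibar(y)-\Phibar(b))/\Phi(b)$ and
\eqref{eq:mills}, we obtain $T_b(y)=b-(\log(e^\xi-1)+o(1))/b$, locally
uniformly in $\xi>0$. Then \eqref{eq:transport} gives $\Gamma_b\to\Gamma$, and
\eqref{eq:second} gives $\Gamma_b'\to-\Gamma(\Gamma-1)=\Gamma'$.
\end{proof}

Fix $t>0$ and put $b_i=ts_i$. The open convex set
\[
 K=\{x\in\R^k:\ip x{u_i}<b_i\text{ for all }i\}
\]
contains the origin and has Gaussian measure $F(t)$. Let $\mu$ denote
probability conditioned on $g\in K$, and let $\mu_i$ be the law of $Y_i$ under
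$\mu$. Define
\[
 H_i=\int\log\frac{d\mu_i}{d\nu_{b_i}}\,d\mu_i\ge0,\qquad
 \tau_i=T_{b_i}'(Y_i)\quad\text{on }\{g\in K\}.
\]

\begin{proposition}\label{prop:remainders}
For every $t>0$,
\begin{align}
 \cD(t)&\ge\sum_id_iH_i,\label{eq:entropy}\\
 \cD(t)&\ge\frac12\sum_{i,j}d_id_j\rho_{ij}^2\,\E_\mu\psi(\tau_i,\tau_j).
 \label{eq:pairs}
\end{align}
\end{proposition}

\begin{proof}
Let $f_i$ be the density of $\mu_i$ with respect to the standard normal law.
It is bounded by $1/F(t)$, and $\E_\mu\log f_i(Y_i)=H_i+\omega(b_i)$. By
\eqref{eq:BL} and Jensen's inequality,
\[
 1\ge F(t)\,\E_\mu\prod_if_i(Y_i)^{d_i}
  \ge F(t)\exp\sum_id_i\bigl(H_i+\omega(b_i)\bigr).
\]
This is \eqref{eq:entropy}.

For \eqref{eq:pairs} we follow \cite{Barthe}. On $K$, set
$\Theta(x)=\sum_id_iT_{b_i}(\ip x{u_i})u_i$. Its derivative
$\sum_id_iT_{b_i}'(\ip x{u_i})u_iu_i^{\tp}$ is positive definite and $K$ is
convex, so $\Theta$ is injective. Since $U^{\tp}$ is a contraction,
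$\norm{\Theta(x)}^2\le\sum_id_iT_{b_i}(\ip x{u_i})^2$. Let $\mathcal E(x)$ be
the remainder term in Lemma~\ref{lem:det} for the numbers
$T_{b_i}'(\ip x{u_i})$. A change of variables, that lemma, and
\eqref{eq:transport} give
\begin{align*}
 1&\ge\int_K(2\pi)^{-k/2}e^{-\norm{\Theta(x)}^2/2}\det D\Theta(x)\,dx\\
  &\ge\int_Ke^{\mathcal E(x)}\prod_i
      \Bigl(\frac{\phi(\ip x{u_i})}{\Phi(b_i)}\Bigr)^{d_i}dx
   =e^{-\cD(t)}\,\E_\mu e^{\mathcal E(g)}.
\end{align*}
The last equality uses \eqref{eq:frame}. Jensen's inequality now yields
$\cD(t)\ge\E_\mu\mathcal E(g)$.
\end{proof}

\section{The deficit at a high level}\label{sec:high}

The two remainders complement each other. If $H_i$ is small, then $Y_i$
approaches its threshold with the expected frequency, and this allows us to
evaluate \eqref{eq:pairs}. The other indices are controlled by
\eqref{eq:entropy}.

Given $t>0$ and $0<\eta<1$, call an index $i$ \emph{moderate} if
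$t|b_i-t|\le8$. Call it \emph{regular} if
\[
 t|b_i-t|\le\eta\qquad\text{and}\qquad H_i\le\eta\,\Phibar(t).
\]

\begin{lemma}[Contribution of a pair]\label{lem:pair}
For each $0<\eps<1$ there are $\eta\in(0,1)$ and $t_0>0$, depending only on
$\eps$, with the following property. If $t\ge t_0$, $F(t)\ge\eps$, and $i,j$
are moderate, then
\begin{equation}\label{eq:pair}
 \E_\mu\psi(\tau_i,\tau_j)\ge(1-\eps)\Phibar(t)(1-\rho_{ij}^2)
 \bigl(\ind_{\{i\text{ regular}\}}+\ind_{\{j\text{ regular}\}}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $t\to\infty$ and
$\eta\to0$, in which $N$, $k$, and $R$ may vary. We may assume that $i$ is
regular and that $\rho=\rho_{ij}$ satisfies $|\rho|<1$. Along a subsequence,
$\rho\to\rho_\infty$, and $j$ is either always or never regular.

For $l\in\{i,j\}$, put $\xi_l=b_l(b_l-Y_l)$. On $\{g\in K\}$ we have $\xi_l>0$
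and $\tau_l=\Gamma_{b_l}(\xi_l)$. If $Y_i$ had law $\nu_{b_i}$, the density of
$\xi_i$ would be $(1+o(1))\Phibar(t)e^\xi$ on compact subsets of $(0,\infty)$.
Relative entropy dominates squared Hellinger distance, so every Borel set $E$
satisfies
\[
 \Bigl(\sqrt{\mu_i(E)}-\sqrt{\nu_{b_i}(E)}\Bigr)^2\le H_i=o(\Phibar(t)).
\]
Consequently, for every compact interval $I\subset(0,\infty)$,
\begin{equation}\label{eq:intensity}
 \frac{\mu(\xi_i\in I)}{\Phibar(t)}\longrightarrow\int_Ie^\xi\,d\xi.
\end{equation}
We shall also use $\mu\le\eps^{-1}\Prob$.

\emph{Case 1: $|\rho_\infty|<1$.} Fix $I$ and a number $Z>\max I$. If
$\xi_i,\xi_j\le Z$, then $Y_i+Y_j\ge2t-o(1)$. Hence
\[
 \mu(\xi_i\le Z,\ \xi_j\le Z)
 \le\eps^{-1}\Phibar\Bigl(\frac{2t-o(1)}{\sqrt{2+2\rho}}\Bigr)=o(\Phibar(t)).
\]
When $\xi_j>Z$, we have $\tau_j\le\Gamma_{b_j}(Z)$, and this bound tends to
$\Gamma(Z)<\min_I\Gamma$. Lemma~\ref{lem:maps}, the monotonicity of $\psi$,
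and \eqref{eq:intensity} therefore give
\[
 \liminf\frac{\E_\mu\bigl[\psi(\tau_i,\tau_j)\ind_{\{\xi_i<\xi_j\}}\bigr]}{\Phibar(t)}
 \ge\int_I\psi\bigl(\Gamma(\xi),\Gamma(Z)\bigr)e^\xi\,d\xi.
\]
Let $Z\to\infty$, and then let $I$ increase to $(0,\infty)$. By
\eqref{eq:psi-facts}, the right side increases to
\[
 \int_0^\infty\bigl(-\log(1-e^{-\xi})-e^{-\xi}\bigr)e^\xi\,d\xi
 =\sum_{n\ge2}\frac1{n(n-1)}=1.
\]
If $j$ is regular too, the same lower bound holds on the disjoint event
$\{\xi_j<\xi_i\}$. So \eqref{eq:pair} holds eventually, a contradiction.

\emph{Case 2: $|\rho_\infty|=1$.} Take $I=[1,2]$. Since $4<e^2-e<5$, we
eventually have $\mu(\xi_i\in I)\ge4\Phibar(t)$ and
$\Prob(\xi_i\in I)\le5\Phibar(t)$. By Lemma~\ref{lem:maps}, for large $t$ and
$\xi_i\in I$ there is a unique $\xi'\in[1/2,3]$, depending only on $\xi_i$,
with $\Gamma_{b_j}(\xi')=\Gamma_{b_i}(\xi_i)\le2$. The function $\Gamma_{b_j}$
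is decreasing, and its derivative is bounded away from zero on $[1/4,4]$.
Together with \eqref{eq:psi-facts}, this gives an absolute $c_1>0$ such that
\[
 \psi(\tau_i,\tau_j)\ge c_1\min\{1,(\xi_j-\xi')^2\}
 \qquad\text{on }\{g\in K,\ \xi_i\in I\}.
\]
Under $\Prob$, conditionally on $Y_i$, the variable $\xi_j$ is normal with
standard deviation $\varsigma=b_j\sqrt{1-\rho^2}$. Thus
\[
 \mu\bigl(\xi_i\in I,\ |\xi_j-\xi'|\le\eps\varsigma/2\bigr)
 \le\eps^{-1}\cdot5\Phibar(t)\cdot\frac\eps{\sqrt{2\pi}}\le2\Phibar(t).
\]
It follows that
\[
 \frac{\E_\mu\psi(\tau_i,\tau_j)}{\Phibar(t)(1-\rho^2)}
 \ge2c_1\min\Bigl\{\frac1{1-\rho^2},\frac{\eps^2b_j^2}4\Bigr\}\longrightarrow\infty.
\]
This is again a contradiction.
\end{proof}

\begin{proposition}[Cost of nonintegral sizes]\label{prop:key}
For each $0<\eps<1$ there is $t_1>0$, depending only on $\eps$, such that
\begin{equation}\label{eq:key}
 \cD(t)+\cV(t)+6\Phibar(t)A\ge(1-\eps)^3\,\Phibar(t)\,\frac Q\lambda
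\end{equation}
whenever $t_1\le t\le\lambda^{1/3}$ and $F(t)\ge\eps$.
\end{proposition}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:pair}. Throughout, $t$ is large in terms of
$\eps$. Put $z_i=t^2(s_i-\bar s_i)$. Since $|\bar s_i-1|\le t^{-3}$, we have
$|t(b_i-t)-z_i|\le1/t$. Moreover $\beta_i(t)=G_i(z_i)$, where
\[
 G_i(z)=\omega(t\bar s_i+z/t)-\omega(t\bar s_i)-\omega'(t\bar s_i)z/t.
\]
The function $G_i$ is convex, with minimum $0$ at $z=0$. By \eqref{eq:mills},
$G_i(z)/\Phibar(t)\to e^{-z}-1+z$ for each fixed $z$, uniformly over the
possible values of $\bar s_i$.

If $j$ is not moderate, then $|z_j|\ge7$, so $\beta_j(t)\ge4\Phibar(t)$. Also
$s_j^2\le3+2(s_j-\bar s_j)^2$. By \eqref{eq:A},
\begin{equation}\label{eq:immoderate}
 \Phibar(t)\sum_{j\text{ not moderate}}d_js_j^2\le\frac34\cV(t)+6\Phibar(t)A.
\end{equation}
If $i$ is not regular, then $H_i>\eta\Phibar(t)$ or $|z_i|\ge\eta/2$. In both
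cases $(\eps H_i+\beta_i(t)/4)/\Phibar(t)$ is at least a positive constant
depending only on $\eps$. Since $\lambda\ge t^3$, it is at least
$1/(4\lambda)$. By \eqref{eq:entropy},
\begin{equation}\label{eq:irregular}
 \frac{\Phibar(t)}{4\lambda}\sum_{i\text{ not regular}}d_i
 \le\eps\cD(t)+\frac14\cV(t).
\end{equation}
A moderate index has $s_j^2\le(1-\eps)^{-1}$. So \eqref{eq:pairs} and
Lemma~\ref{lem:pair} give
\begin{equation}\label{eq:regular}
 \Phibar(t)\sum_{\substack{i\text{ regular}\\j\text{ moderate}}}
 d_id_js_j^2\,\rho_{ij}^2(1-\rho_{ij}^2)\le(1-\eps)^{-2}\cD(t).
\end{equation}

Now estimate $Q$ by \eqref{eq:integer}, using the second bound when $i$ is
regular and the bound $1/4$ otherwise. Since $1/\lambda=d_js_j^2$ and
$\sum_id_i\rho_{ij}^2=1$, the quantity $\Phibar(t)Q/\lambda$ is at most the
sum of the left sides of \eqref{eq:immoderate}--\eqref{eq:regular}. Hence
\[
 \Phibar(t)\frac Q\lambda\le\bigl(\eps+(1-\eps)^{-2}\bigr)\cD(t)+\cV(t)+6\Phibar(t)A.
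\]
The inequality $\eps+(1-\eps)^{-2}\le(1-\eps)^{-3}$ completes the proof.
\end{proof}

\section{Proof of exact minimality}\label{sec:minimality}

The estimate for $Q$ does not compensate the loss in \eqref{eq:comparison} at
every level. We show that it does so after integration.

\begin{proposition}\label{prop:sequences}
Consider a sequence of pairs $(N,k)$ of one of the following types:
\begin{enumerate}
 \item[\rm(a)] $k$ is fixed and $N\to\infty$;
 \item[\rm(b)] $k\to\infty$ and $\lambda\ge(\frac12+\delta)\log^2k$, for a
 fixed $\delta>0$.
\end{enumerate}
For each pair let $R\in\cC_{N,k}$ have positive diagonal and satisfy
$w(R)\le B_{N,k}$. Then all but finitely many of these matrices are balanced.
\end{proposition}

\begin{proof}
In both cases $\lambda\to\infty$. All statements below hold sufficiently far
along the sequence, and $C$ denotes absolute constants.

\emph{Step 1: reduction to two integrals.} The Sudakov--Fernique inequality
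gives $B_{N,k}\le a_k/\sigma_-$. By \eqref{eq:basic},
$\sum_id_is_i\ge k\sigma_-$. Also $\sum_j\sigma_j\le k$ and $Q\le k/4$.
Therefore $\alpha=A/k$ and $q=Q/N$ satisfy
\begin{equation}\label{eq:apriori}
 0\le\alpha\le2/\lambda,\qquad 0\le q\le1/(4\lambda).
\end{equation}
We shall choose a fixed $\eps\in(0,1/3)$ and an interval $\cT$. Define
\begin{align*}
 v_1(t)&=k\bigl(c(t)-6\Phibar(t)\ind_\cT(t)\bigr),\\
 v_2(t)&=k\Bigl((1-\eps)^3\Phibar(t)\ind_\cT(t)-\frac{h(t)+c(t)}\lambda\Bigr),
 \qquad v=\alpha v_1+qv_2.
\end{align*}
Our choices will satisfy
\begin{equation}\label{eq:window}
 \cT\subset[t_1,\lambda^{1/3}],\qquad
 F_*\ge2\eps\ \text{ and }\ v\le\log2\quad\text{on }\cT.
\end{equation}
These conditions imply $F\le F_*e^{-v}$ on $\R$. Outside $\cT$ this follows
from \eqref{eq:comparison}. At points of $\cT$ with $F\ge\eps$, combine
\eqref{eq:comparison} with \eqref{eq:key}. At the remaining points,
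$F<\eps\le F_*e^{-v}$. Since $1-e^{-v}\ge ve^{-v}$, we obtain
\begin{equation}\label{eq:integrals}
 0\ge w(R)-B_{N,k}=\int_\R(F_*-F)\,dt\ge\alpha I_1+qI_2,\qquad
 I_l=\int_\R F_*e^{-v}v_l\,dt.
\end{equation}
We claim that $I_1,I_2>0$.

The following bounds hold for any $\cT\subset(0,\infty)$, and they show that
the integrals converge. We may assume $\sigma_-^2\ge2/3$. For $t\le0$, we have
$|c(t)|+h(t)\le C(1+t^2)$ and
$F_*(t)\le(\frac12e^{-t^2/3})^k\le e^{-k(1+t^2)/3}$. With \eqref{eq:apriori}
this gives
\begin{equation}\label{eq:negative}
 |v_1|+|v_2|\le Ck(1+t^2),\qquad F_*e^{-v}\le e^{-k(1+t^2)/4}\qquad(t\le0).
\end{equation}
For $t\ge0$, \eqref{eq:mills} and \eqref{eq:coefficients} give
\begin{equation}\label{eq:positive}
 \begin{gathered}
 0\le c(t)\le C(1+t)^2\Phibar(t\sigma_-),\qquad
 h(t)\le C(1+t)^4\Phibar(t\sigma_-),\\
 |v_1|+|v_2|\le Cke^{-t^2/4}.
 \end{gathered}
\end{equation}

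\emph{Step 2: fixed rank.} In case (a), take $\eps=1/4$ and
$\cT=[t_2,t_2+1]$. Here $t_2\ge t_1$ is fixed and so large that
$\Phi(t_2)^k>1/2$ and $6k\Phibar(t_2)<a_k$. Locally uniformly,
$F_*\to\Phi^k$, $v\to0$, and $c(t)\to tp(t)$. Thus \eqref{eq:window} holds.
Since $kp\Phi^k$ is the density of $\max_jg_j$, dominated convergence gives
\[
 I_1\to a_k-6k\int_\cT\Phi^k\Phibar\,dt>0,\qquad
 I_2\to(1-\eps)^3k\int_\cT\Phi^k\Phibar\,dt>0.
\]

\emph{Step 3: growing rank.} In case (b), define $b$ by $k\Phibar(b)=1$. Then
$b^2\sim2\log k$, so we can fix $\eps\in(0,1/3)$ with
\begin{equation}\label{eq:margin}
 \limsup\frac{b^4}{8\lambda}\le\frac1{1+2\delta}<(1-\eps)^3(1-3\eps).
\end{equation}
Put $\zeta=k\Phibar(t)$ and $\cT=\{t\le3b:e^{-\zeta}\ge3\eps\}$. This interval
lies in $[b/2,3b]\subset[t_1,\lambda^{1/3}]$.

Since $b^2/\lambda\to0$, we have $\Phibar(t\sigma_\pm)\sim\Phibar(t)$
uniformly on $[0,3b]$. On this interval, \eqref{eq:apriori},
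\eqref{eq:positive}, and $F_*\le\exp(-k\Phibar(t\sigma_+))$ yield
\begin{equation}\label{eq:middle}
 |v_1|\le Cb^2\zeta,\qquad |v_2|\le C\zeta,\qquad
 |v|\le Cb^2\zeta/\lambda,\qquad F_*e^{-v}\le e^{-\zeta/2}.
\end{equation}
The ranges $t\le0$, $0\le t\le b/2$, and $t\ge3b$ each contribute $O(1/k)$ to
$I_1$ and $I_2$. For the first use \eqref{eq:negative}. For the second use
\eqref{eq:middle} and $\sqrt k\le\zeta\le k$. For the third use
\eqref{eq:positive}.

Uniformly on $[b/2,3b]$, \eqref{eq:mills} gives
\[
 -\log F_*\sim\zeta,\qquad kc(t)\sim t^2\zeta,\qquad
 kh(t)\sim\frac{t^4\zeta}8,\qquad -\frac{dt}{d\zeta}\sim\frac1{t\zeta}.
\]
With \eqref{eq:middle}, this verifies \eqref{eq:window}. Change the variable
of integration to $\zeta$. For fixed $\zeta>0$ we have $t\sim b$. By
\eqref{eq:middle}, the integrands of $I_1/b$ and $bI_2$ are bounded by
$Ce^{-\zeta/2}$. Therefore
\[
 \frac{I_1}b\to\int_0^\infty e^{-\zeta}\,d\zeta=1,\qquad
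 bI_2=(1-\eps)^3\int_0^{\log(1/(3\eps))}e^{-\zeta}\,d\zeta-\frac{b^4}{8\lambda}+o(1).
\]
The last integral equals $1-3\eps$, so \eqref{eq:margin} proves the claim.

\emph{Step 4: the equality case.} By \eqref{eq:integrals}, $A=Q=0$. Then $v=0$
and $F\le F_*$. Since $\int(F_*-F)\le0$, right-continuity gives $F=F_*$. Now
\eqref{eq:comparison} shows that $\cD(1)=0$.

Suppose $\rho_{ij}\ne0$. By \eqref{eq:pairs} at $t=1$ and continuity,
\[
 T_{s_i}'(\ip x{u_i})=T_{s_j}'(\ip x{u_j})\qquad(x\in K).
\]
The gradients of the two sides are positive multiples of $u_i$ and $u_j$, so
$u_i=u_j$. The number $T_s'(0)=p(0)/p(T_s(0))$ is strictly decreasing in $s$,
so taking $x=0$ gives $s_i=s_j$. Thus the distinct vectors among the $u_i$
form an orthonormal basis, and $d_i$ is constant on each class of equal
vectors. By \eqref{eq:frame}, the weights in a class sum to $1$, and the class
of $i$ has size $1/d_i=\lambda s_i^2$. Finally $A=0$ and \eqref{eq:A} place
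these sizes in $[m,m+1]$. Hence $R$ is balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that, for a pair $(N,k)$, every minimizer with positive diagonal is
balanced. We show that there are no other minimizers. Let a minimizer have a
nonempty set $Z$ of zero coordinates, and choose $i\notin Z$. For a unit
vector $(e_l)_{l\in Z\cup\{i\}}$ with positive entries, replace $X_l$ by
$e_lX_i$ for $l\in Z\cup\{i\}$. This preserves $U^{\tp}U$, so the new
covariance lies in $\cC_{N,k}$. The maximum does not increase, because
$e_lX_i\le\max\{X_i,0\}$. We obtain infinitely many minimizers with positive
diagonal, although there are only finitely many balanced matrices.

So whenever the conclusion of the theorem fails for $(N,k)$, there is an
unbalanced $R$ with positive diagonal and $w(R)\le B_{N,k}$. Case (a) of
Proposition~\ref{prop:sequences} shows that $N_0(k)$ exists. Case (b) shows
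that $\limsup N_0(k)/(k\log^2k)\le1/2$. For the reverse bound, apply
Theorem~\ref{thm:failure}, proved next, with
$m=\lfloor(\frac12-\eps)\log^2k\rfloor$ and $r=\lfloor k/2\rfloor$. It gives
$N_0(k)>mk$ for large $k$.
\end{proof}

\section{A construction below the threshold}\label{sec:construction}

We replace a small number of blocks by a regular simplex with repeated
vertices. This adds one distinct variable, but it equalizes the variances of
the coordinates involved.

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
All estimates are uniform in the permitted $m$ and $r$ as $k\to\infty$. Put
$\ell=\lceil\log^3k\rceil$. A balanced matrix has $k-r\ge\ell$ blocks of size
$m$ and $r\ge m$ blocks of size $m+1$. Remove $\ell-m$ blocks of the first
kind and $m$ of the second. Together they have rank $\ell$ and occupy
$m(\ell+1)$ coordinates.

Take a regular simplex in $\R^\ell$, centered at the origin, whose vertices
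have squared length $\lambda\ell/(m(\ell+1))$. List each vertex $m$ times. The
outer products of these $m(\ell+1)$ vectors sum to $\lambda I_\ell$. Inserting
their Gram matrix in place of the removed blocks gives a matrix
$R\in\cC_{N,k}$.

We use the variable $z=t\sqrt{m/\lambda}$. Let $F_0$, $F_1$, and $F_2$ be the
distribution functions, in this variable, of the maxima over the removed
blocks, the simplex block, and the unchanged blocks. By independence,
\begin{equation}\label{eq:difference}
 B_{N,k}-w(R)=\sqrt{\lambda/m}\int_\R F_2\,(F_1-F_0)\,dz.
\end{equation}
For $z>0$ put $G(y)=\Phibar(z\sqrt{1+y})$ and $D(y)=(G(y)-G(0))/y$. With
$\Sigma=(\ell-m)G(0)+mG(1/m)\le\ell G(0)$, we have
\[
 F_0\le e^{-\Sigma}\le1-\Sigma+\Sigma^2,\qquad F_1\ge1-(\ell+1)G(1/\ell).
\]
The second estimate is the union bound. Since $G(1/\ell)\le G(0)$,
\begin{equation}\label{eq:slopes}
 F_1-F_0\ge D(1/m)-D(1/\ell)-G(0)-\ell^2G(0)^2.
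\end{equation}
Furthermore,
\[
 G''(y)=\frac z4\,\phi\bigl(z\sqrt{1+y}\bigr)
        \bigl(z^2(1+y)^{-1/2}+(1+y)^{-3/2}\bigr)>0,
\]
so $D$ is increasing. Set
\[
 z_0=\sqrt{(2-\eps)\frac m{m+1}\log k},\qquad z_1=4\sqrt{\log k},\qquad
 m'=\max\{m,\log^{3/2}k\}.
\]
For $z_0\le z\le z_1$ we have $z\to\infty$ and $z^2/m'\to0$. Hence
$G''(y)\sim z^4G(0)/4$ uniformly for $0\le y\le1/m'$. Since $m'/\ell\to0$,
Taylor's formula gives
\[
 D(1/m)-D(1/\ell)\ge D(1/m')-D(1/\ell)=(1+o(1))\frac{z^4}{8m'}G(0).
\]
If $m'>m$, then $z_0^4/(8m')\ge\sqrt{\log k}/16$. If $m'=m$, then
\[
 \frac{z_0^4}{8m'}\ge(1-o(1))\frac{(1-\eps/2)^2}{1-2\eps}\ge1+\eps-o(1).
\]
Also $\ell^2G(0)\to0$. In both cases \eqref{eq:slopes} yields
\begin{equation}\label{eq:gain}
 F_1(z)-F_0(z)\ge\frac\eps2\,\Phibar(z)\qquad(z_0\le z\le z_1).
\end{equation}

On the subinterval $[2\sqrt{\log k},2\sqrt{\log k}+1]$, we have
$F_2\ge\Phi^k\ge1/2$ and $\Phibar\ge k^{-3}$. So $[z_0,z_1]$ contributes at
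least $\eps k^{-3}/4$ to the integral in \eqref{eq:difference}. For $z\ge z_1$
we have $F_1-F_0\ge-(\ell+1)\Phibar(z)$, and this range contributes at least
$-(\ell+1)k^{-8}$. Finally,
\[
 F_2(z_0)\le\Phi\bigl(\sqrt{(2-\eps)\log k}\bigr)^{k-\ell}\le\exp(-k^{\eps/4}),
\]
and $F_0\le\Phi$. Thus the range $z\le z_0$ contributes at least
$-(z_0+1)\exp(-k^{\eps/4})$. The sum of the three contributions is positive
for large $k$.
\end{proof}

\section{The divisibility gap and two applications}\label{sec:gap}

We use three results of \cite{Paatur}. Let $u_i$ be unit vectors with
$\sum_id_iu_iu_i^{\tp}=I_k$ and $d_i>0$. Let $\delta$ be the least Hausdorff
distance from $\{u_i\}$ to an orthonormal basis.
\begin{enumerate}
 \item[(P1)] There is $c_k>0$, depending only on $k$, with
 $\E\max_i\ip g{u_i}\ge a_k+c_k\delta$ \cite[Theorem~1.1]{Paatur}.
 \item[(P2)] If $\delta\le1/2$, the indices can be partitioned into $k$
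 classes, in each of which the sum of the $d_i$ differs from $1$ by at most
 $k\delta^2$ \cite[Lemma~3.1]{Paatur}.
 \item[(P3)] If $k\nmid N$, then $L_{N,k}>a_k$. If also $N\ge2k^2$, then
 $L_{N,k}\le a_k+2k/\sqrt N$ \cite[Theorem~1.2]{Paatur}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Proposition~\ref{prop:basic} gives $M_{N,k}\ge a_k$, and it shows that
equality forces $L_{N,k}=a_k$. By (P3) this requires $k\mid N$. Conversely,
$B_{N,k}=a_k$ when $k\mid N$.

Let $\theta<\max\{r,k-r\}$. The upper bound follows from
$L_{N,k}(\theta)\le L_{N,k}$ and (P3). For the lower bound we adapt the
counting argument of \cite{Paatur}. Take a feasible $R$ with $N>\theta$. Since
$|\sqrt{R_{ii}}-1|\le\theta/N$ and $\E\norm g\le\sqrt k$, (P1) gives
\[
 w(R)\ge a_k+c_k\delta-\sqrt k\,\theta/N.
\]
This suffices if $\delta>1/2$. Otherwise take the classes in (P2). One has at
most $m$ elements and another has at least $m+1$. As $d_i=kR_{ii}/N$, their
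weights are respectively
\[
 \text{at most }\Bigl(1-\frac rN\Bigr)\Bigl(1+\frac\theta N\Bigr)
 \quad\text{and}\quad
 \text{at least }\Bigl(1+\frac{k-r}N\Bigr)\Bigl(1-\frac\theta N\Bigr).
\]
Hence $k\delta^2\ge(\max\{r,k-r\}-\theta)/N-k\theta/N^2$, which proves the
first numbered assertion.

The diagonal entries of a balanced matrix are $1+r/(km)$ and
$1-(k-r)/(k(m+1))$. If $\theta>\max\{r,k-r\}$, it is therefore feasible for
large $m$, and Theorem~\ref{thm:main} gives
$L_{N,k}(\theta)=M_{N,k}=B_{N,k}$.

It remains to prove \eqref{eq:expansion}. Put $x_j=n_j/\lambda-1$. Then
$\sum_jx_j=0$ and $\sum_jx_j^2=kr(k-r)/N^2$, and
\[
 B_{N,k}-a_k=\int_\R\Bigl(\Phi(t)^k-\prod_j\Phi\bigl(t\sqrt{1+x_j}\bigr)\Bigr)dt.
\]
Near $x=0$, the $x$-derivatives of the product of orders one to three are
$O_k(e^{-t^2/4})$. We may therefore expand under the integral sign. The second
derivative of $x\mapsto\omega(t\sqrt{1+x})$ at $0$ is
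$p(t)(t^3+t+t^2p(t))/4$. With $Z=\max_jg_j$, this gives
\[
 B_{N,k}-a_k=\frac{r(k-r)}{8N^2}\,\E\bigl[Z^3+Z+Z^2p(Z)\bigr]+O_k(N^{-3}).
\]
Each of the three expectations is positive. Integration by parts gives
\[
 \E[Z^2p(Z)]=k\int_\R t^2\phi^2\Phi^{k-2}\,dt=\frac{\E Z^3-2a_k}{k-1},
\]
and the formula for $\kappa_k$ follows.
\end{proof}

For $k=2$ and odd $N$, formula \eqref{eq:balanced} gives
$B_{N,2}=\pi^{-1/2}(1-N^{-2})^{-1/2}$. Its excess over $a_2$ is asymptotic to
$1/(2\sqrt\pi\,N^2)$, while the excess with unit diagonal is asymptotic to
$1/(2\sqrt{\pi N})$ \cite[Theorem~1.3]{Paatur}.

\begin{corollary}\label{cor:applications}
Let $k\ge2$ and $N\ge N_0(k)$.
\begin{enumerate}
 \item If a centered Gaussian vector $X$ in $\R^N$ has $k$th largest
 covariance eigenvalue $\lambda_k$, then
 \[
  \E\max_iX_i\ge\sqrt{\lambda_k}\;\E\max_{1\le j\le k}\frac{g_j}{\sqrt{n_j}},
 \]
 and the factor multiplying $\sqrt{\lambda_k}$ is the best possible.
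 \item Among the $(k-1)$-dimensional subspaces $E$ of
 $\{x\in\R^N:\sum_ix_i=0\}$, the orthogonal projection onto $E$ of the simplex
 spanned by the standard basis has least mean width exactly when $E$ consists
 of the zero-sum vectors that are constant on the classes of a partition into
 $k$ sets of size $m$ or $m+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The covariance of $X$ dominates $\lambda_kP$ for some orthogonal projection
$P$ of rank $k$. Adding an independent centered vector cannot decrease an
expected maximum, so $\E\max_iX_i\ge\sqrt{\lambda_k/\lambda}\,w(\lambda P)$.
Apply Theorem~\ref{thm:main}. Balanced matrices give equality.

The mean width in the second statement is a constant multiple of $w(P_E)$,
where $P_E$ is the projection onto $E$. The matrix $P=P_E+J_N/N$ is a
projection of rank $k$. It corresponds to adding the same centered variable to
every coordinate, so $w(P)=w(P_E)$. Every balanced matrix has the form
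$\lambda P$, for one of the stated subspaces. Theorem~\ref{thm:main} completes
the proof.
\end{proof}

\section{Further questions}

Theorem~\ref{thm:failure} shows that the balanced matrices are not minimizers
in its range, but it does not say which matrices are. One may ask whether
direct sums of rank-one blocks and simplex blocks always suffice. The theorem
also omits the residues within $\log^3k$ of $0$ or $k$. For those residues the
balanced matrices may become optimal well before $\frac12k\log^2k$, as they do
when $r=0$.

Our argument gives no numerical value of $N_0(k)$ for an individual $k$. An
effective form of Lemma~\ref{lem:pair} would be the main step toward an
explicit bound. Finally, Theorem~\ref{thm:gap} leaves out the critical
tolerance $\theta=\max\{r,k-r\}$, where terms of order $N^{-2}$ in the
variances decide whether a balanced matrix is feasible.

\begin{thebibliography}{99}

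\bibitem{Alexander}
R.~Alexander, The width and diameter of a simplex,
\emph{Geom. Dedicata} 6 (1977), 87--94.

\bibitem{AB}
D.~Alonso-Guti\'errez and S.~Brazitikos, Sections of convex bodies in John's
and minimal surface area position, \emph{Int. Math. Res. Not.} (2023).

\bibitem{Ball}
K.~Ball, Volumes of sections of cubes and related problems, in
\emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376,
Springer, 1989, 251--260.

\bibitem{Barthe}
F.~Barthe, On a reverse form of the Brascamp--Lieb inequality,
\emph{Invent. Math.} 134 (1998), 335--361.

\bibitem{BGMN}
F.~Barthe, O.~Gu\'edon, S.~Mendelson, and A.~Naor, A probabilistic approach to
the geometry of the $\ell_p^n$-ball, \emph{Ann. Probab.} 33 (2005), 480--513.

\bibitem{BFH}
K.~J. B\"or\"oczky, F.~Fodor, and D.~Hug, Strengthened inequalities for the
mean width and the $\ell$-norm, \emph{J. London Math. Soc.} (2021),
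arXiv:2001.10706.

\bibitem{BH}
K.~J. B\"or\"oczky and D.~Hug, Isotropic measures and stronger forms of the
reverse isoperimetric inequality, \emph{Trans. Amer. Math. Soc.} 369 (2017),
arXiv:1410.4697.

\bibitem{CC}
E.~A. Carlen and D.~Cordero-Erausquin, Subadditivity of the entropy and its
relation to Brascamp--Lieb type inequalities,
\emph{Geom. Funct. Anal.} 19 (2009), 373--405.

\bibitem{IT}
G.~Ivanov and I.~Tsiutsiurupa, On the volume of sections of the cube,
arXiv:2004.02674.

\bibitem{Ky}
Vu Khac Ky, Maximal sections of the cube, arXiv:2611.30144, 2026.

\bibitem{LS}
A.~Laptev and Yu.~Safarov, Szeg\H{o} type limit theorems,
\emph{J. Funct. Anal.} 138 (1996), 544--559.

\bibitem{NT}
P.~Nayar and T.~Tkocz, Extremal sections and projections of certain convex
bodies: a survey, arXiv:2210.00885.

\bibitem{Paatur}
C.~Paatur, Linear stability and divisibility gaps for Gaussian maxima,
arXiv:2610.14086, 2026.

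\end{thebibliography}

\end{document}
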